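# The solutions reachable by the modified inexact Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inexact Levenberg-Marquardt method (LMM) of Bao, Yu, Wang, Hu and Yao takes every step in the row space of the Jacobian, whatever residual the inner solver leaves. We ask which solutions it can return from a given initial point as these residuals vary. Let the system be real analytic, and let the initial point be a non-solution near a solution at which a local error bound holds. We prove that the limits form a compact connected set of full dimension in the intersection of the solution set with one leaf of an explicit Lie algebra of vector fields. This set can have interior in the solution set even when there is only one equation. We also prove that, in contrast with gradient flows, the method conserves no nontrivial function that is analytic on the whole space. For quadratic systems without linear terms we determine the Lie algebra completely. It is a direct sum of special linear algebras, Lorentz algebras arising from Clifford systems, and an abelian part given by determinants.

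**Key words.** underdetermined systems, inexact Levenberg-Marquardt method, local error bound, reachable set, conservation law.

**AMS subject classification.** *65H10, 65K05, 93B03*

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be smooth, and consider minimizing $\frac12\|f(x)\|^2$ when the solution set $S:=\{x\mid f(x)=0\}$ is nonempty. If $m<n$, the solutions are usually not isolated. Under a local error bound the LMM still converges quadratically [9, 20], and so do its inexact versions with suitable residual controls [7, 10]. Recent results under weaker conditions can be found in [19].

To reduce the cost for $m\ll n$, Bao et al. [2] placed the inexactness in an $m\times m$ system. Fix $\delta\in(0,1]$, $\nu\in[1+\frac\delta2,2]$ and $\theta\in(0,1)$. With a constant tolerance factor, their method reads as follows.

**Algorithm MILM**

**Step 0** Take $x_0\in\mathbb R^n$ and put $k:=0$.

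**Step 1** If $f(x_k)=0$, stop.

**Step 2** With $\lambda_k:=\|f(x_k)\|^\delta$, take any $s_k\in\mathbb R^m$ such that
$$r_k:=\big(f'(x_k)f'(x_k)^T+\lambda_kI\big)s_k+f(x_k)\quad\text{satisfies}\quad\|r_k\|\le\theta\|f(x_k)\|^\nu. \tag{1.1}$$

**Step 3** Put $x_{k+1}:=x_k+f'(x_k)^Ts_k$, increase $k$, and return to Step 1.

Local superlinear convergence to some solution is proved in [2]. Which solution is obtained may depend on the inner solver. We therefore define
$$\mathcal R(x_0):=\{\lim x_k\mid \{x_k\}\text{ is generated from }x_0\text{ by Algorithm MILM}\},$$
where a terminating sequence is continued as a constant one.

For affine $f$, all steps lie in a fixed subspace and $\mathcal R(x_0)$ is one point. The limits of the classical inexact LMM, by contrast, always fill an open part of $S$ (Remark 3.1). Thus the scheme of [2] restricts the outcome. *How much of this restriction remains when $f$ is nonlinear?*

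Earlier work on limits concerns a single deterministic iteration. It includes smoothness of the limit map for the Gauss-Newton method [5, 21] and for alternating projections [6], and modifications that select a solution of minimal norm [17].

In continuous time, the curves $\dot x=f'(x)^Ts(t)$ are confined to the leaves of the Lie algebra generated by the gradients $\nabla f_i$. Marcotte, Gribonval and Peyré [15] used this algebra to count the conservation laws of gradient flows, such as the balancedness law of [8]. Kunin et al. [13] showed that finite steps break several such laws. To our knowledge, the constraints that do survive finite steps have not been determined.

We assume that $f$ is real analytic on $\mathbb R^n$ and has a local error bound at $x^*\in S$. The Jacobian may be rank deficient. For $s\in\mathbb R^m$ put
$$g_s(x):=f'(x)^Ts,\qquad H_s(x):=\nabla^2(s^Tf)(x).$$
Let $\mathfrak L$ be the Lie algebra generated by the vector fields
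$$H_s^kg_s,\qquad s\in\mathbb R^m,\ k\ge0, \tag{1.2}$$
and let $\mathfrak L(x)$ be the space of its values at $x$. We prove three results.

1. For every $x_0\notin S$ near $x^*$, the set $\mathcal R(x_0)$ has dimension $\dim\mathfrak L(x_0)-\operatorname{rank}f'(x^*)$, independently of $\delta,\nu,\theta$ (Theorem 3.1).
2. A function analytic on $\mathbb R^n$ is conserved by the method near $x^*$ only if it depends solely on directions along which $f$ is constant (Theorem 3.2). So every other polynomial conservation law of the flow is broken.
3. For $f_i(x)=\frac12x^TA_ix-c_i$, we compute $\mathfrak L$ for arbitrary symmetric $A_i$ (Theorem 4.1). This identifies the constraints that survive, some of which are nonlinear.

The fields (1.2) are Taylor coefficients of those that Jakubczyk and Sontag [11] attach to a discrete-time control system. Our finite-step Lemma 3.3 is an instance of their accessibility theory, proved by Krener's argument [12]. Theorem 3.1 requires in addition a passage to the limit, with control sets that shrink superlinearly.

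Section 2 contains the basic estimates. Section 3 treats analytic systems, section 4 treats quadratic ones, and section 5 gives examples.

## 2 Notations and preliminary results

We write $\mathbf B(x,r)$ for a closed Euclidean ball and $\mathrm d(x,S)$ for the distance to $S$. The following assumption is used in sections 2 and 3.

**(A)** *The map $f$ is real analytic on $\mathbb R^n$ and not identically zero, $x^*\in S$, and there is $\mu>0$ such that $\mu\,\mathrm d(x,S)\le\|f(x)\|$ near $x^*$.*

Put $l:=\operatorname{rank}f'(x^*)$. All $O(\cdot)$ estimates are uniform over points near $x^*$ and over residuals allowed by (1.1). The first lemma is the analytic case of a result of Behling and Iusem [3].

**Lemma 2.1.** *The intersection $S_0$ of $S$ with a small open ball about $x^*$ is an analytic submanifold of codimension $l$, and $T_pS_0=\ker f'(p)$ for $p\in S_0$.*

*Proof.* Let $\tilde f$ consist of $l$ components of $f$ with independent gradients at $x^*$. Then $\ker\tilde f'(x^*)=\ker f'(x^*)$. Let $x\to x^*$ with $\tilde f(x)=0$, and let $z\in S$ be nearest to $x$. From $\tilde f(x)=\tilde f(z)$ we get $\tilde f'(x^*)(x-z)=o(\|x-z\|)$, and hence $f(x)=o(\|x-z\|)$. By (A), eventually $x=z$. So $S=\tilde f^{-1}(0)$ near $x^*$. Finally, $T_pS_0\subset\ker f'(p)\subset\ker\tilde f'(p)=T_pS_0$. □

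Let $\Pi_p$ be the orthogonal projector onto $T_pS_0$. The nearest-point map $P$ onto $S$ is smooth near $x^*$, and $P'(p)=\Pi_p$. For $x\notin S$ near $x^*$ we abbreviate
$$t:=\mathrm d(x,S),\quad p:=P(x),\quad J:=f'(x),\quad\lambda:=\|f(x)\|^\delta,\quad M:=J^TJ+\lambda I,$$
and we let $s^*:=-(JJ^T+\lambda I)^{-1}f(x)$. The convergence in part (iii) below is due to [2].

**Lemma 2.2.** (i) *$M^{-1}J^T=O(1)$, $\lambda M^{-1}=\Pi_p+O(t^\delta)$ and $s^*=O(t)$.*

(ii) *If $s$ satisfies (1.1) at $x$, then*
$$s=O(t^{1/2}),\quad J^Ts=O(t),\quad J^T(s-s^*)=O(\theta t^\nu),\quad\mathrm d(x+J^Ts,S)=O(t^{1+\delta/2}).$$

(iii) *Given a neighborhood of $x^*$, every sequence generated from a point close enough to $x^*$ stays in it and converges to some $\bar x\in S_0$. With $t_k:=\mathrm d(x_k,S)$,*
$$t_{k+1}\le t_k/2,\qquad x_k-\bar x=O(t_k),\qquad\sum_k\|s_k\|=O(t_0^{1/2}).$$

*Proof.* By (A), $\lambda$ has exact order $t^\delta$. Put $J_0:=f'(p)$ and $M_0:=J_0^TJ_0+\lambda I$. The matrix $J_0$ has rank $l$, and $J-J_0=O(t)$. Hence each singular value $\sigma$ of $J$ is either bounded away from zero or $O(t)$. In both cases $\sigma/(\sigma^2+\lambda)=O(1)$, because $\delta\le1$. Thus $M^{-1}J^T=O(1)$, and likewise $J_0M_0^{-1}=O(1)$.

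Next, $\lambda M_0^{-1}=\Pi_p+O(\lambda)$ and
$$\lambda M^{-1}-\lambda M_0^{-1}=M^{-1}J^T(J_0-J)\lambda M_0^{-1}+\lambda M^{-1}(J_0-J)^TJ_0M_0^{-1}=O(t).$$
Since $f(x)=J(x-p)+O(t^2)$, we also have $s^*=-JM^{-1}(x-p)+O(t^2/\lambda)=O(t)$. This proves (i).

If $s$ has residual $r$, then $s-s^*=(JJ^T+\lambda I)^{-1}r=O(t^{\nu-\delta})$, where $\nu-\delta\ge\frac12$. Moreover $J^T(s-s^*)=M^{-1}J^Tr$, and
$$f(x+J^Ts)=r-\lambda s+O(t^2)=O(t^\nu+t^{1+\delta}).$$
These estimates and (A) give (ii). Part (iii) follows from (ii) by induction and summation of geometric series. □

We also need the theorem of Nagano [16]. Its last assertion below follows from the charts of Stefan [18].

**Lemma 2.3.** *A Lie algebra $\mathfrak L$ of analytic vector fields partitions $\mathbb R^n$ into connected, injectively immersed submanifolds, called leaves, such that the leaf through $x$ has tangent space $\mathfrak L(x)$ at $x$. A $C^1$ map from a manifold to $\mathbb R^n$ with values in one leaf is $C^1$ as a map into that leaf.*

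## 3 The set of limits and the conserved quantities

Put $\Phi_s(x):=x+g_s(x)$. For $u$ in the closed unit ball of $\mathbb R^m$, let $T_u(x)$ be the iterate that follows $x$ when the residual is $\theta\|f(x)\|^\nu u$, and set $T_u(x):=x$ on $S$. By Lemma 2.2, $T_u(x)$ is continuous in $(x,u)$ for $x$ near $x^*$. The map $T_0$ is the exact LMM.

Three lemmas precede the main theorem.

**Lemma 3.1.** *The map $\pi:=\lim_kT_0^k$ is $C^1$ near $x^*$, and $\pi'(x^*)=\Pi_{x^*}$.*

*Proof.* For $x\notin S$ let $d:=J^Ts^*=-M^{-1}J^Tf(x)$. Then
$$J^T(f+Jd)+\lambda d=0,\qquad f+Jd=-\lambda s^*.$$
Differentiate the first identity along a unit vector $v$, denoting derivatives by dots, and use the second. This gives
$$T_0'(x)v=v+\dot d=\lambda M^{-1}v+\lambda M^{-1}\dot J^Ts^*-M^{-1}J^T(\dot Jd+\dot\lambda s^*).$$
Since $\dot\lambda=O(t^{\delta-1})$, Lemma 2.2(i) yields
$$T_0'(x)=\Pi_{P(x)}+O(t^\delta). \tag{3.1}$$
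Also,
$$T_0(x)-p=\lambda M^{-1}(x-p)+O(t^2)=O(t^{1+\delta}).$$
Hence $T_0$ is differentiable on $S$ with derivative $\Pi_p$. Together with (3.1), this shows that $T_0$ is $C^1$.

Along an exact sequence with limit $\bar x$, Lemma 2.2(iii) and (3.1) give $T_0'(x_k)=\Pi_{\bar x}+O(2^{-k\delta})$. The products $Q_k:=(T_0^k)'(x_0)$ are therefore uniformly bounded. Since $(\Pi_{\bar x}-I)\Pi_{\bar x}=0$,
$$Q_{k+1}-Q_k=(T_0'(x_k)-I)\,T_0'(x_{k-1})\,Q_{k-1}=O(2^{-k\delta}).$$
So $T_0^k$ converges in $C^1$. At $x_0=x^*$ we have $Q_k=\Pi_{x^*}$ for all $k\ge1$. □

**Lemma 3.2.** *There is $\sigma>0$ with the following property. If $x_{k+1}=\Phi_{s_k}(x_k)$, $x_k\in\mathbf B(x^*,1)$, $\|s_k\|\le\sigma$ and $\sum\|s_k\|<\infty$, then all the $x_k$ and their limit lie in one leaf of $\mathfrak L$.*

*Proof.* The fields $H_s^jg_s$ with $j<n$ are polynomials of bounded degree in $s$. They therefore span a finite-dimensional space $\mathcal X\subset\mathfrak L$, on which we fix a norm.

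Consider one step $y=\Phi_s(x)$. If $\sigma$ is small, the contraction principle shows that $z+\tau g_s(z)=y$ has a unique solution $z(\tau)\in\mathbf B(x^*,2)$ for each $\tau\in[0,1]$. This curve joins $y$ to $x$ and satisfies
$$\dot z=-(I+\tau H_s(z))^{-1}g_s(z).$$
By the Cayley-Hamilton theorem, the inverse is a combination of $I,H_s,\dots,H_s^{n-1}$ with bounded continuous coefficients. Thus $\dot z=X_\tau(z)$, where $X_\tau\in\mathcal X$ and $\|X_\tau\|=O(\|s\|)$.

Reverse the $k$-th curve, parametrize it by an interval of length $\|s_k\|$, and concatenate. We obtain a Lipschitz curve on a compact interval that passes through all the $x_k$ and ends at their limit. It solves $\dot z=X_\tau(z)$ for a bounded measurable family $X_\tau\in\mathcal X$.

Near any time, this equation can also be solved inside the leaf containing the current point. By uniqueness, the leaf of $z(\tau)$ is locally constant in $\tau$, and hence constant. □

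**Lemma 3.3.** *Let $\|x_0-x^*\|<1$, and define*
$$\Psi_N(s_0,\dots,s_{N-1}):=\Phi_{s_{N-1}}\circ\dots\circ\Phi_{s_0}(x_0).$$
*For $N\ge n$, the map $\Psi_N$ has rank $\dim\mathfrak L(x_0)$ on an open dense subset of $\mathbb R^{mN}$.*

*Proof.* Let $L$ be the leaf through $x_0$, and let $D_N$ be the maximal rank of $\Psi_N$, with $D_0:=0$. By analyticity, this rank is attained on an open dense set, and so arbitrarily near the origin. Lemma 3.2 then gives $D_N\le\dim L$. Since $\Phi_0$ is the identity, $D_N$ is nondecreasing. Hence $D_{N+1}=D_N$ for some $N\le n$, and it suffices to show that $D_N=\dim L$ for this $N$.

Near a point of rank $D_N$ close to the origin, $\Psi_N$ is a submersion onto a submanifold $Y\subset L$ of dimension $D_N$. Let $y\in Y$, and append one step with control $\tau s$, where $\tau$ is small. The range of $\Psi_{N+1}'$ contains both $g_s(y)$ and the $D_N$-dimensional space $(I+\tau H_s(y))T_yY$. As $D_{N+1}=D_N$, it follows that
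$$(I+\tau H_s(y))^{-1}g_s(y)\in T_yY.$$
Expanding in $\tau$ shows that all the fields (1.2) are tangent to $Y$. So are their brackets. Thus $\dim L=\dim\mathfrak L(y)\le D_N$. □

We can now describe the set of limits.

**Theorem 3.1.** *Suppose that* (A) *holds. There is $\hat r>0$ such that, for each $x_0\in\mathbf B(x^*,\hat r)\setminus S$, the following hold for the leaf $L$ of $\mathfrak L$ through $x_0$.*

(i) *$S_0\cap L$ is an immersed submanifold of dimension $\dim\mathfrak L(x_0)-l$, and it contains $\mathcal R(x_0)$.*

(ii) *$\mathcal R(x_0)$ is compact and connected, with diameter $O(\theta\,\mathrm d(x_0,S)^\nu)$.*

(iii) *The interior of $\mathcal R(x_0)$ in the manifold $S_0\cap L$ is dense in $\mathcal R(x_0)$.*

*In particular, $\mathcal R(x_0)$ has Hausdorff dimension $\dim\mathfrak L(x_0)-l$.*

*Proof.* By Lemma 3.1, there is an open ball $U\subset\mathbf B(x^*,1)$ about $x^*$ on which $\pi$ is Lipschitz and $\dim\ker\pi'\le l$. Choose $\hat r$ so that all generated sequences stay in $U$ and satisfy the hypotheses of Lemma 3.2.

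(i) At $p\in S_0\cap L$, the space $T_pL$ contains the range of $f'(p)^T$, which is the normal space of $S_0$. So $L$ is transversal to $S_0$, and the dimension follows. The inclusion is Lemma 3.2.

(ii) The limit $\bar x$ is a uniform limit of continuous functions of $(u_0,u_1,\dots)$. These sequences range over a compact connected product of balls, so $\mathcal R(x_0)$ is compact and connected. Since $\pi\circ T_0=\pi$, Lemma 2.2 gives
$$\bar x-\pi(x_0)=\sum_k\big(\pi(T_{u_k}(x_k))-\pi(T_0(x_k))\big)=O\Big(\theta\sum_kt_k^\nu\Big)=O(\theta t_0^\nu).$$

(iii) Fix $N\ge n$. Let $W_N$ be the set of $(s_0,\dots,s_{N-1})$ such that $x_0,\dots,x_N\notin S$ and (1.1) holds strictly for $k<N$. This set is open.

If $x\notin S$, the analytic map $s\mapsto f(\Phi_s(x))$ is nonzero at $s=0$, so its zero set is nowhere dense. Moreover $u\mapsto s$ is an affine bijection. Hence the $u$ with $\|u\|<1$ and $T_u(x)\notin S$ are dense in the unit ball. By induction and the continuity of $T_u(x)$, the $N$-th iterate of every generated sequence lies in the closure of $\Psi_N(W_N)$.

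By Lemma 3.3, the points of rank $\dim L$ are dense in $W_N$. Near such a point, $\Psi_N$ is a submersion into $L$. So it maps a small neighborhood onto an open subset $Y$ of $L$. Continuing with exact steps shows that $\pi(Y)\subset\mathcal R(x_0)$.

By (i) and Lemma 2.3, $\pi|_Y$ is a $C^1$ map into $S_0\cap L$. Its rank is at least $\dim L-l$, so it is a submersion. Therefore $\pi(Y)$ is open in $S_0\cap L$.

It follows that, for every generated sequence, $\pi(x_N)$ lies in the closure of the interior of $\mathcal R(x_0)$. Finally, $\pi(x_N)\to\pi(\bar x)=\bar x$ as $N\to\infty$. □

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $g_s(x_0)$ is a cyclic vector of $H_s(x_0)$ for some $s$. Then $\mathcal R(x_0)$ has nonempty interior in $S$.*

*Proof.* The fields (1.2) span $\mathbb R^n$ at $x_0$, so $L$ is open. □

**Remark 3.1.** Consider the classical inexact LMM [7], with the same $\lambda_k$ and a positive tolerance for the $n\times n$ system. Its first iterate already fills a neighborhood of $T_0(x_0)$ in $\mathbb R^n$. As $\pi$ is a submersion onto $S_0$, its limits always fill an open part of $S$.

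We next ask whether the constraints on $\mathcal R(x_0)$ can be expressed by globally analytic conserved quantities. Put
$$K:=\{\xi\mid f'(x)\xi=0\text{ for all }x\in\mathbb R^n\}.$$
The space $K^\perp$ is spanned by the vectors $g_s(x)$.

**Theorem 3.2.** *Suppose that* (A) *holds, and let $h:\mathbb R^n\to\mathbb R$ be real analytic. The following are equivalent.*

(a) *$h(\bar x)=h(x_0)$ for all $x_0$ near $x^*$ and all $\bar x\in\mathcal R(x_0)$.*

(b) *$h(x+f'(x)^Ts)=h(x)$ for all $x\in\mathbb R^n$ and $s\in\mathbb R^m$.*

(c) *$h(x+v)=h(x)$ for all $x\in\mathbb R^n$ and $v\in K^\perp$.*

*In particular, if $K=\{0\}$, only constants are conserved.*

*Proof.* Every step lies in $K^\perp$, so (c) implies (a).

Assume (a). Let $x\notin S$ be near $x^*$, let $s$ satisfy (1.1), and put $y:=\Phi_s(x)$. Then $\pi(y)\in\mathcal R(x)\cap\mathcal R(y)$, so $h(y)=h(x)$. Such pairs $(x,s)$ contain a nonempty open set. The identity theorem gives (b).

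Assume (b). Replacing $s$ by $\tau s$ and differentiating in $x$ gives
$$(I+\tau H_s(x))\,\nabla h(x+\tau g_s(x))=\nabla h(x)\qquad\text{for all }\tau\in\mathbb R. \tag{3.2}$$
Let $H_s(x)w=\kappa w$ with $\kappa\ne0$. Put $\tau=-1/\kappa$ in (3.2) and take the inner product with $w$. Since $H_s(x)$ is symmetric, we get $w^T\nabla h(x)=0$. Hence $H_s(x)\nabla h(x)=0$.

Now (3.2) yields $\nabla h(x+\tau g_s(x))=\nabla h(x)$ whenever $I+\tau H_s(x)$ is invertible. By continuity, this holds for all $\tau$. So each partial derivative of $h$ satisfies (b), and by induction so does every $\partial^\alpha h$.

Fix $x$ and $s$, and put $v:=g_s(x)$. Differentiating $\partial^\alpha h(x+\tau v)=\partial^\alpha h(x)$ at $\tau=0$ shows that all derivatives of $v^T\nabla h$ vanish at $x$. Therefore $v^T\nabla h\equiv0$. Such vectors $v$ span $K^\perp$, and (c) follows. □

Theorem 3.2 does not say that the leaves are open. They may be level sets of functions with singularities, as the next two sections show.

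## 4 The Lie algebra of a quadratic system

In this section
$$f_i(x)=\tfrac12x^TA_ix-c_i,\qquad A_i=A_i^T,\qquad\mathcal W:=\operatorname{span}\{A_1,\dots,A_m\}.$$
For $A=\sum s_iA_i$ we have $H_s^kg_s(x)=A^{k+1}x$. Hence $\mathfrak L(x)=\mathfrak gx$, where $\mathfrak g$ is the matrix Lie algebra generated by the positive powers of the elements of $\mathcal W$. The leaves are the orbits of the corresponding connected group.

When $\mathcal W$ contains all symmetric matrices, this group is the one generated by the positive definite matrices, whose products were studied by Ballantine [1]. We treat an arbitrary $\mathcal W$.

Let $\mathcal A$ be the associative algebra generated by $I$ and $\mathcal W$. It is closed under transposition, so the structure theorem for matrix $*$-algebras applies (see [14]):

- $\mathcal A$ is a direct sum of simple ideals $\mathcal A_a=E_a\mathcal A$, where the $E_a$ are central orthogonal projectors with sum $I$.
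- In suitable orthonormal coordinates, the range of $E_a$ is $\mathbb F_a^{d_a\times p_a}$, with $\mathbb F_a\in\{\mathbb R,\mathbb C,\mathbb H\}$. On it, $\mathcal A_a=\mathbb F_a^{d_a\times d_a}$ acts by left multiplication.

Define the *degree* of the component $a$ as the largest number of distinct eigenvalues that an element of $\mathcal W$ has on the range of $E_a$. We call $A\in\mathcal W$ generic if it avoids a suitable proper algebraic subset. A generic $A$ attains the largest number of distinct eigenvalues, both on each component and on $\mathbb R^n$.

Degrees two and at least three behave differently. A similar distinction is familiar from the theory of root-graded Lie algebras [4].

**Lemma 4.1.** *If the component $a$ has degree two, then for $A\in\mathcal W$,*
$$E_aA=\alpha_a(A)E_a+C_a(A),\qquad C_a(A)^2=q_a(A)E_a.$$
*Here $\alpha_a$ and $C_a$ are linear, $\operatorname{tr}C_a(A)=0$, and $q_a$ is a positive semidefinite quadratic form of rank at least two.*

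*Proof.* Put $\alpha_a(A):=\operatorname{tr}(E_aA)/\operatorname{tr}E_a$; this defines $C_a$. Let $\mathcal C:=C_a(\mathcal W)$. If $\dim\mathcal C\le1$, the simple algebra $\mathcal A_a$ is generated by $E_a$ and one symmetric matrix. It is then $\mathbb RE_a$, which has degree one. So $\dim\mathcal C\ge2$.

Each nonzero $C\in\mathcal C$ has exactly two eigenvalues on the range of $E_a$. The multiplicity of the larger one is locally constant on the connected set $\mathcal C\setminus\{0\}$. Comparing $C$ with $-C$ shows that the two multiplicities are equal. Since $\operatorname{tr}C=0$, the eigenvalues are opposite. Thus $C^2$ is a positive multiple of $E_a$, and $q_a$ has rank $\dim\mathcal C$. □

**Lemma 4.2.** *If the component $a$ has degree at least three, then $[\mathcal A_a,\mathcal A_a]\subset\mathfrak g$.*

*Proof.* Take a generic $A\in\mathcal W$, with spectral projectors $P_1,\dots,P_N$. These lie in $\mathfrak g+\mathbb RI$. For $i\ne j$ put $\mathfrak g_{ij}:=P_i\mathfrak gP_j$. For $X\in\mathfrak g$,
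$$Y:=-[P_i,[P_j,X]]=P_iXP_j+P_jXP_i,\qquad Y+[P_i,Y]=2P_iXP_j.$$
So $\mathfrak g_{ij}\subset\mathfrak g$. If $i,j,h$ are distinct, then $XY=[X,Y]$ for $X\in\mathfrak g_{ij}$ and $Y\in\mathfrak g_{jh}$. Hence
$$\mathfrak g_{ij}\mathfrak g_{jh}\subset\mathfrak g_{ih}\qquad(i,j,h\text{ distinct}). \tag{4.1}$$

For $B\in\mathcal W$, the block $P_iBP_i$ is a multiple of $P_i$. Otherwise, by first-order perturbation theory, $A+\varepsilon B$ would have more than $N$ distinct eigenvalues for small $\varepsilon\ne0$. Consequently $\mathcal A$ is generated by the $P_i$ and the $\mathfrak g_{ij}$.

It follows that $\mathcal A$ is spanned by the $P_i$ and the products
$$X_1\cdots X_k,\qquad X_t\in\mathfrak g_{i_{t-1}i_t},$$
taken along walks $i_0,\dots,i_k$ in which consecutive indices differ. Let $\mathcal I$ be the span of the products along walks that visit at least three different indices. This is a two-sided ideal of $\mathcal A$. We claim that
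$$P_i\mathcal IP_j\subset\mathfrak g\qquad(i\ne j). \tag{4.2}$$

Consider a walk from $i$ to $j$ with $i_t=h\notin\{i,j\}$. We use induction on its length $k$. The case $k=2$ is (4.1), so let $k\ge3$. By (4.1), we may delete any interior position whose two neighbors differ. There are two cases.

- If such a position other than $t$ exists, delete it. The shorter walk still visits $h$.
- Otherwise, the walk alternates between $i$ and $h$ up to position $t$, and between $h$ and $j$ afterwards. As $k\ge3$, the index $h$ also occurs at position $t-2$ or $t+2$. Position $t$ has the distinct neighbors $i$ and $j$, so we delete it. The shorter walk again visits $h$.

This proves (4.2).

By hypothesis, $E_aP_i$, $E_aP_j$ and $E_aP_h$ are nonzero for three distinct indices. Since $\mathcal A_a$ is simple, $P_i\mathcal A_aP_j\mathcal A_aP_h\ne\{0\}$. This space lies in $\mathcal I$, and simplicity then gives $\mathcal A_a\subset\mathcal I$. By (4.2), $\mathfrak g$ contains the nonzero space
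$$\mathfrak m:=\sum_{i\ne j}P_i\mathcal A_aP_j\subset[\mathcal A_a,\mathcal A_a].$$

The block-diagonal part of $\mathcal A_a$ normalizes $\mathfrak m$, and together with $\mathfrak m$ it spans $\mathcal A_a$. So the Lie algebra generated by $\mathfrak m$ is a Lie ideal of $\mathcal A_a$. The real Lie algebra $[\mathcal A_a,\mathcal A_a]=\mathfrak{sl}(d_a,\mathbb F_a)$ is simple, so it equals this ideal. □

We now group the components into *blocks*. Components of degree two with the same pair $(\alpha_a,q_a)$ are merged into one block, called a Clifford block, by adding their $E_a$ and their $C_a$. Every other component is a block by itself. To a block $b$ we attach the Lie algebra
$$\mathfrak s_b:=\begin{cases}\{0\},&\text{in degree one},\\ \mathcal C_b\oplus[\mathcal C_b,\mathcal C_b]\cong\mathfrak{so}(1,k_b),&\text{in degree two},\\ [\mathcal A_b,\mathcal A_b]\cong\mathfrak{sl}(d_b,\mathbb F_b),&\text{in degree at least three}.\end{cases}$$
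Here $\mathcal C_b:=C_b(\mathcal W)$ and $k_b:=\operatorname{rank}q_b\ge2$. The middle isomorphism is the usual spin representation, since $\mathcal C_b$ has a basis satisfying $C_iC_j+C_jC_i=2\delta_{ij}E_b$. Finally, put
$$\varphi_b(A):=\log\det(I+E_bA),\qquad\mathfrak z:=\operatorname{span}\Big\{\sum_b\frac{\varphi_b(A)}{\operatorname{tr}E_b}E_b\ \Big|\ A\in\mathcal W,\ \|A\|<1\Big\}.$$
The dimension of $\mathfrak z$ is the number of linearly independent functions among the $\varphi_b$.

**Theorem 4.1.** *For every space $\mathcal W$ of real symmetric matrices,*
$$\mathfrak g=\mathfrak z\oplus\bigoplus_b\mathfrak s_b.$$
*If* (A) *holds, then $\mathcal R(x_0)$ has dimension $\dim(\mathfrak gx_0)-l$ for all $x_0\notin S$ near $x^*$.*

*Proof.* Expanding the logarithm shows that $\mathfrak z$ is spanned by the matrices
$$Z_k(A):=\sum_b\frac{\operatorname{tr}(E_bA^k)}{\operatorname{tr}E_b}E_b,\qquad A\in\mathcal W,\ k\ge1.$$
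Moreover,
$$A^k-Z_k(A)\in\bigoplus_b\mathfrak s_b. \tag{4.3}$$
Indeed, in degree at least three, every traceless symmetric element of $\mathcal A_b$ lies in $\mathfrak s_b$. In a Clifford block, $E_bA^k$ is a combination of $E_b$ and $C_b(A)$.

By (4.3), $\mathfrak g$ is contained in the stated direct sum. For the reverse inclusion it suffices, again by (4.3), to prove $\mathfrak s_b\subset\mathfrak g$ for every $b$. In view of Lemma 4.2, only the Clifford blocks remain.

Since $q_b$ has rank at least two, the polynomial $(z-\alpha_b(A))^2-q_b(A)$ in $(z,A)$ is irreducible. Different Clifford blocks give different monic polynomials, so their resultants in $z$ are not identically zero. For generic $A$, therefore, different Clifford blocks have no common eigenvalue, and every $q_b(A)$ is positive.

Fix such an $A$ and a Clifford block $b$. Let $Q$ be the spectral projector of $A$ for the eigenvalue $\alpha_b(A)+\sqrt{q_b(A)}$. It lies in the Lie algebra $\hat{\mathfrak g}:=\mathfrak g+\operatorname{span}\{E_{b'}\}$.

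If $b'$ is another Clifford block, then $E_{b'}Q=0$. If $b'$ has degree one or at least three, then $E_{b'}Q\in\mathbb RE_{b'}+\mathfrak s_{b'}\subset\hat{\mathfrak g}$. Subtracting these terms from $Q$ gives
$$E_bQ=\tfrac12\Big(E_b+\frac{C_b(A)}{\sqrt{q_b(A)}}\Big)\in\hat{\mathfrak g}.$$
Generic elements span $\mathcal W$, so $\mathcal C_b\subset\hat{\mathfrak g}$, and hence $\mathfrak s_b\subset\hat{\mathfrak g}$. Since the $E_{b'}$ are central,
$$\mathfrak s_b=[\mathfrak s_b,\mathfrak s_b]\subset[\hat{\mathfrak g},\hat{\mathfrak g}]\subset\mathfrak g.$$
The last assertion of the theorem follows from Theorem 3.1. □

**Corollary 4.1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $f_i(X)=\frac12\operatorname{tr}(X^*B_iX)-c_i$ on $\mathbb F^{d\times p}$, with Hermitian $B_i$. Suppose that* (A) *holds, that $I$ and the $B_i$ generate $\mathbb F^{d\times d}$ as a real algebra, and that some real combination of the $B_i$ has at least three distinct eigenvalues. If $X_0\notin S$ is near the given solution and has rank $\rho$, then*
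$$\dim\mathcal R(X_0)=\begin{cases}d\rho-l,&\mathbb F=\mathbb R,\\2d\rho-l,&\mathbb F=\mathbb C,\ \rho<d,\\2d^2-1-l,&\mathbb F=\mathbb C,\ \rho=d.\end{cases}$$

*Proof.* There is one block, and $\mathfrak g=\mathfrak{sl}(d,\mathbb F)\oplus\mathbb RI$. Hence $\mathfrak gX_0=\mathbb F^{d\times d}X_0$ in the first two cases. In the third case, $Z\mapsto ZX_0$ is injective and $\dim\mathfrak g=2d^2-1$. □

## 5 Examples

The following computations are exact. In each example, $x_0\notin S$ is taken near a solution at which the Jacobian has locally constant rank, so (A) holds.

**(E1) One equation.** Let $f(x)=\frac12\sum_ja_j(x^{(j)})^2-1$, with distinct $a_j>0$. If no coordinate of $x_0$ vanishes, Corollary 3.1 applies, by the Vandermonde determinant. Each residual is a single number, yet the limits fill an open part of the $(n-1)$-dimensional ellipsoid.

**(E2) Problem (P1) of [2].** Here $f_i(x)=x^{(i)}x^{(m+i)}-\sqrt i$. The algebra $\mathfrak g$ is spanned by the commuting matrices $A_i$ and $A_i^2$. Therefore
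$$\dim\mathcal R(x_0)=\#\{i\mid|x_0^{(i)}|\ne|x_0^{(m+i)}|\}.$$
For generic $x_0$ this equals $\dim S$, although the flow conserves every difference $(x^{(i)})^2-(x^{(m+i)})^2$.

**(E3) Matrix factorization.** Let $f(U,V)=UV^T-B$, where $U\in\mathbb R^{d_1\times p}$, $V\in\mathbb R^{d_2\times p}$, $\operatorname{rank}B=p\ge1$ and $d:=d_1+d_2\ge3$. The matrices $\left(\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right)$ act on $\binom UV$ and satisfy the hypotheses of Corollary 4.1, with $l=p(d-p)$. Hence $\dim\mathcal R=p^2=\dim S$. The conservation of $U^TU-V^TV$ by the flow [8] leaves no constraint on the limits.

**(E4) A conserved phase.** For the equation $XX^*=B$ in $\mathbb C^{d\times d}$, with $B$ positive definite and $d\ge3$, we have $l=\dim S=d^2$ and $\dim\mathcal R=d^2-1$. Each step multiplies $X$ by a Hermitian matrix close to $I$, so $\arg\det X$ is conserved. Locally, this is the only constraint.

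**(E5) A conserved ratio of determinants.** Consider two equations in $X\in\mathbb R^{3\times3}$ and $Y\in\mathbb R^{2\times2}$, for which $\sum s_iA_i$ acts on $X$ and $Y$ by left multiplication with
$$\begin{pmatrix}0&s_1&0\\s_1&0&s_2\\0&s_2&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}s_1&s_2\\s_2&-s_1\end{pmatrix},$$
respectively. The two blocks have degrees three and two. Adding the identity to either matrix gives determinant $1-s_1^2-s_2^2$, so $\dim\mathfrak z=1$ and $\dim\mathfrak g=8+3+1=12$. Near a solution with invertible $X$ and $Y$, we obtain $\dim\mathcal R=10$, while $\dim S=11$. The missing direction is explained by the conservation of $\det X/\det Y$.

**(E6) Clifford systems.** Suppose that $m\ge2$ and $A_iA_j+A_jA_i=2\delta_{ij}I$. Then $l=m$ at every nonzero solution, and $\mathfrak g\cong\mathfrak{so}(1,m)\oplus\mathbb R$. Hence
$$\dim\mathcal R(x_0)\le1+\frac{m(m-1)}2,$$
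however large $n$ is. The leaf through $x_0$ is a cone that spans a nonzero module for the Clifford algebra, so its affine hull has dimension at least $2^{\lfloor m/2\rfloor}$. For large $m$, the iterates are thus confined to a curved manifold of far smaller dimension than its affine hull.
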